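# Asymptotic Optimism of Random-Design ReLU Network Regression Models beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the asymptotic optimism of two-layer ReLU networks that learn features, under random designs. The network is fitted by least squares with a ridge penalty centered at its random initialization. For every data distribution with finite moments and every width $m\gg\sqrt n$, the optimism is given by the kernel ridge formula with a signal-dependent kernel. This kernel has two parts. The *tangent* part is what Takeuchi's Hessian formula predicts. The *shock* part comes from neurons that jump between distant positions when the sample changes. It is nonzero for generic signals and can multiply the optimism by an arbitrarily large factor. In one dimension we show that it is absent when $m\le n^{1/2-\varepsilon}$, so the exponent $1/2$ is sharp. We also derive the optimism, averaged over the initialization, of every fixed ReLU architecture of any depth.

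**Keywords:** optimism, ReLU networks, feature learning, kernel ridge regression, model complexity measure.

## 1 Introduction and Backgrounds

### 1.1 Networks versus Kernels

Luo and Zhu (2025) studied the first-order optimism of linear and kernel ridge regression under random designs. In their simulations, the optimism of ReLU networks responded to the signal differently from that of the neural tangent kernel (NTK). Their theory does not cover the networks. We ask what the formula for a network is, and what it contains that the tangent kernel lacks.

The classical candidate is the criterion of Takeuchi (1976), adapted to networks by Murata et al. (1994). It is the trace of the inverse Hessian times the gradient covariance. Naganuma et al. (2026) justify it near the NTK regime, assuming uniqueness and asymptotic normality, and report that it stops tracking the generalization gap outside that regime.

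In the feature-learning regime (Mei et al., 2018), the closest result we know is that of Aminian et al. (2023). They represent the gap by functional derivatives and bound it by $O(1/n)$ for infinitely wide networks with an entropy penalty. We obtain the exact constant, at finite width and without entropic smoothing. It is in general larger than Takeuchi's.

### 1.2 Training and Testing Errors

Let $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, be i.i.d. with law $P$ and signal $\mu(x)=\mathbb E[y\mid x]$. We write $P$ and $P_n$ for population and sample averages. The space $L^2$ consists of square-integrable functions of $x$, with norm $\|\cdot\|_2$. The random-X optimism (Efron, 2004; Rosset and Tibshirani, 2020) of a fit $\hat f$ is
$$\mathrm{Opt}=P(y-\hat f(x))^2-P_n(y-\hat f(x))^2 .$$
When the noise variance is $\sigma^2$, the scaled optimism is $n\,\mathrm{Opt}/(2\sigma^2)$.

### 1.3 ReLU Network Regression Model

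Put $\phi_x(w)=(w^Tx)_+$. The *seed* consists of independent uniform signs $v_j$ and initial weights $a_j\sim N(0,\tau^2I_d)$, for $j\le m$. It is independent of the data. Define
$$f_W(x)=\frac1m\sum_{j=1}^m v_j\phi_x(w_j),\qquad L_n(W)=P_n(y-f_W(x))^2+\frac\lambda m\sum_{j=1}^m|w_j-a_j|^2. \tag{1.1}$$
The fit is $\hat f=f_{\hat W}$, where $\hat W$ is a global minimizer of $L_n$. Biases are included by taking one coordinate of $x$ to be constant.

The bottom layer is trained, as in the NTK used by Luo and Zhu. This penalty makes the linearized network equal to NTK ridge regression (Hu et al., 2020). We do not linearize. The objective is nonconvex and nonsmooth, and the neurons move distances of order one.

Section 2 describes how one neuron responds to a perturbation. Section 3 contains the main results, and Section 4 discusses them. Proofs are in the appendices.

## 2 Optimism of Kernel Models and the Response of a Neuron

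Let $K$ be a positive semidefinite kernel with $K(x,x)\le C|x|^2$. We also write $K$ for its integral operator on $L^2$. Define the hat kernel
$$H(x,x')=K(x,x')-\langle K(x,\cdot),(I+K)^{-1}K(x',\cdot)\rangle .$$
For a residual $r=y-f(x)$ and an independent copy $(x',r')$ of $(x,r)$, put
$$\mathcal O(K,r)=\mathbb E[r^2H(x,x)]-\mathbb E[rr'H(x,x')]. \tag{2.1}$$

**Remark 1.** If $K(x,x')=\varphi(x)^T\varphi(x')/\lambda$ and $\Sigma=P\varphi\varphi^T$, then
$$\mathcal O=\operatorname{tr}\{(\Sigma+\lambda I)^{-1}\operatorname{Cov}(r\varphi)\}.$$
Thus $2\mathcal O/n$ is Takeuchi's formula for ridge regression. As $\lambda\to0$ it becomes the least squares formula of Luo and Zhu. Their displays for $\lambda>0$ use a different weight matrix. The form above can be checked with $\varphi\equiv1$, where the expected optimism is exactly $2\operatorname{Var}(y)/\{n(1+\lambda)\}$.

We now turn to a single neuron. For $F:\mathbb R^p\to\mathbb R$ with Lipschitz constant $\|F\|<\infty$, let
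$$M_F(a)=\arg\max_w\{F(w)-\tfrac12|w-a|^2\},\qquad \Phi_F(a)=\max_w\{a^Tw-\tfrac12|w|^2+F(w)\}.$$
Let $u_F(a)$ be the lexicographically smallest point of $M_F(a)$. Every point of $M_F(a)$ is a subgradient of the convex function $\Phi_F$. Hence the maximizer is unique and equals $\nabla\Phi_F(a)$ for almost every $a$.

The derivative $Du_F$ is a positive semidefinite matrix measure, and we write $\nabla u_F$ for its Lebesgue density. The *shock set* $J_F$ consists of the $a$ for which $M_F(a)=\{u^+,u^-\}$ has exactly two points.

Let $\mathcal H^{p-1}$ be Hausdorff measure. Call $F$ *regular* if $Du_F$ has no Cantor part and $\mathcal H^{p-1}\{a:\#M_F(a)\ge3\}=0$.

**Proposition 2.** *(Regularity) For Lipschitz $F$, the function $\vartheta F$ is regular for all but countably many $\vartheta>0$. If $F$ is positively homogeneous of degree one, then $F$ is regular.*

*Proof.* See Appendix A. ∎

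A continuous function is *piecewise smooth* if at each point it equals one of finitely many $C^1$ functions. Its gradient means the gradient of any piece that is active at the point. For a density $\rho$, and with $u=u_F$ and $[g]=g(u^+)-g(u^-)$, put
$$\Gamma_F(g,\psi)=\int\nabla g(u)^T\,\nabla u\,\nabla\psi(u)\,\rho\,da+\int_{J_F}\frac{[g][\psi]}{|u^+-u^-|}\,\rho\,d\mathcal H^{p-1}. \tag{2.2}$$
Appendix B shows that the choice of active pieces does not matter.

**Proposition 3.** *(Linear response) Let $\rho$ be Gaussian, or continuous with compact support. Let $F$ be regular, let $F_n\to F$ locally uniformly with $\sup_n\|F_n\|<\infty$, and let $0<t_n\to0$. For Lipschitz, piecewise smooth $g$ and $\psi$,*
$$\frac1{t_n}\int\{\psi(u_{F_n+t_ng})-\psi(u_{F_n})\}\,\rho\,da\longrightarrow\Gamma_F(g,\psi).$$
*The same holds for limits of such $g,\psi$ in the seminorm $\|\cdot\|$, with $\Gamma_F$ extended by continuity.*

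*Proof.* See Appendix B. ∎

Each term of (2.2) has a precedent in optimal transport. The first corresponds to second variations for smooth maps (e.g., Peyré et al., 2026), and the second to the semi-discrete Hessian (Kitagawa et al., 2019). In statistics, a surface term appears in the fixed-design Gaussian degrees of freedom of discontinuous estimators (Tibshirani, 2015; Mikkelsen and Hansen, 2018). We need both terms together, with no smoothness of $F$ and with a moving base point $F_n$.

## 3 Optimism for ReLU Network Regression Models

### 3.1 Theoretical Results

**Assumptions A1.** All moments of $|x|$ and $y$ are finite. The law $P$ and the constants $\lambda,\tau>0$ are fixed.

For $q\in L^2(P)$, define the *field* $(Sq)(w)=P[q\,\phi_x(w)]$. Under a field $h$, neuron $j$ takes the position $u_j(h)=u_{v_jh/\lambda}(a_j)$. The mean output is $f_h(x)=\mathbb E[v_1\phi_x(u_1(h))]$.

**Proposition 4.** *(Population fit) The equation $q+f_{Sq}=\mu$ has a unique solution $q^*\in L^2$. The map $\mu\mapsto q^*$ is a homeomorphism of $L^2$.*

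*Proof.* See Appendix C. ∎

Put $h^*=Sq^*$, $f^*=f_{h^*}$ and $r=y-f^*(x)$. Let $\rho$ be the density of $a_1$. For $v=\pm1$, let $u_v$ and $J_v$ be the map and the shock set of $F=vh^*/\lambda$. Define $K=K^{\rm tan}+K^{\rm sh}$ by
$$K^{\rm tan}(x,x')=\frac1{2\lambda}\sum_{v=\pm1}\int\mathbf 1\{u_v^Tx>0,\ u_v^Tx'>0\}\;x^T\,\nabla u_v\,x'\;\rho\,da,$$
$$K^{\rm sh}(x,x')=\frac1{2\lambda}\sum_{v=\pm1}\int_{J_v}\frac{[\phi_x][\phi_{x'}]}{|u_v^+-u_v^-|}\;\rho\,d\mathcal H^{d-1}.$$

**Theorem 5.** *Under Assumptions A1, let $n\to\infty$ and $m/\sqrt n\to\infty$. Then*
$$\mathbb E[\mathrm{Opt}\mid\text{seed}]=\frac2n\,\mathcal O(K^{\rm tan}+K^{\rm sh},r)+o_p\Big(\frac1n\Big). \tag{3.1}$$
*Moreover, there is a network $f_m$ that does not depend on the sample, with $\|f_m-f^*\|_2=o_p(1)$, such that for each $x_*$*
$$\hat f(x_*)=f_m(x_*)+(P_n-P)[r\,H(x,x_*)]+o_p(n^{-1/2}). \tag{3.2}$$
*Here $H$ is the hat kernel of $K$.*

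*Proof.* See Appendix D. ∎

The theorem assumes no correct specification, design density, identifiability or nonsingular Hessian. It places no upper bound on the width. It concerns a single typical seed, so the shock term is not caused by rare initializations.

**Remark 6.** Where $h^*$ is smooth, differentiating $u_v=a+v\nabla h^*(u_v)/\lambda$ gives $\nabla u_v/\lambda=(\lambda I-v\nabla^2h^*(u_v))^{-1}$. Inserting the population Hessian of (1.1) into Takeuchi's formula, and using the Woodbury identity, therefore leads formally to $\mathcal O(K^{\rm tan},r)$.

The extra term has a simple heuristic explanation. Sampling moves the field by $n^{-1/2}$. Most neurons then move by $n^{-1/2}$, but a fraction of order $n^{-1/2}$ cross the shock set and move by order one. The two groups contribute at the same order. The second group contains about $m/\sqrt n$ neurons, which explains the condition on the width.

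**Corollary 7.** *Under Assumptions A1, let $y=\mu(x)+\epsilon$ with independent noise of variance $\sigma^2>0$. Then $\mathcal O(K,r)\ge\mathcal O(K^{\rm tan},r)$. Suppose also that $x$ gives probability zero to every hyperplane through the origin. Then, for every $\lambda$ and $\tau$, the inequality is strict whenever $\mu$ lies in a certain open dense subset of $L^2$.*

*Proof.* See Appendix E. ∎

The NTK reappears when the initialization is large, as the lazy-training picture of Chizat et al. (2019) suggests. Let $\Theta(x,x')=x^Tx'\Pr(a_1^Tx>0,\ a_1^Tx'>0)$ be the NTK.

**Corollary 8.** *As $\tau\to\infty$, the constant $\mathcal O(K,r)$ tends to $\mathcal O(\Theta/\lambda,\ y-f_\Theta(x))$, where $f_\Theta=\Theta(\Theta+\lambda I)^{-1}\mu$.*

*Proof.* See Appendix E. ∎

### 3.2 More Theoretical Results

Proposition 3 can also be applied to a whole parameter vector. This covers deep networks with every layer trained.

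**Assumptions A2.** For $z=(x,y)$, the loss $\ell_z(\theta)\ge0$ is jointly measurable and piecewise smooth in $\theta\in\mathbb R^p$. For $R\ge1$, both $\ell_z$ and its Lipschitz constant on $\{|\theta|\le R\}$ are at most $b(z)R^c$. Here $c$ is a constant and $b$ has all moments. The initialization $a$ is independent of the data and has a continuous, compactly supported density $\rho$.

If the data have all moments, the conditions on $\ell_z$ hold for every ReLU architecture under squared, absolute, hinge or logistic loss.

**Theorem 9.** *Under Assumptions A2, let $\hat\theta$ minimize $P_n\ell_z(\theta)+\lambda|\theta-a|^2$, and put $\mathrm{Opt}=(P-P_n)\ell_z(\hat\theta)$. Let $u$ and $J$ be the map and shock set of $F=-P\ell_z/(2\lambda)$. For all but countably many $\lambda>0$,*
$$n\,\mathbb E\,\mathrm{Opt}\to\frac1{2\lambda}\int\operatorname{tr}\{\nabla u\operatorname{Cov}_z\nabla\ell_z(u)\}\,\rho\,da+\frac1{2\lambda}\int_J\frac{\operatorname{Var}_z\{\ell_z(u^+)-\ell_z(u^-)\}}{|u^+-u^-|}\,\rho\,d\mathcal H^{p-1}.$$
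*The expectation is over both the sample and the initialization.*

*Proof.* See Appendix F. ∎

Where the risk is smooth, $\nabla u/(2\lambda)=(\nabla^2P\ell_z+2\lambda I)^{-1}$. The first integrand is then Takeuchi's.

### 3.3 Bended Signals and the Critical Width

**Example 10.** Let $d=1$ and $x\sim N(0,1)$, with independent $N(0,\sigma^2)$ noise. Let $\mu=\mu_+x_++\mu_-x_-$, where $x_-=(-x)_+$ and $\mu_++\mu_-\ge0$. This family contains the test signals of Luo and Zhu, namely $(1-2k)x_+$ for $k<1/2$ and $(1-2k)x$ for $k\ge1/2$.

Here $h^*(w)/\lambda=\alpha|w|+\gamma w$ with $\alpha\ge0$. Write $\operatorname{soft}_\alpha(z)=\operatorname{sgn}(z)(|z|-\alpha)_+$, and let $Z\sim N(\gamma,\tau^2)$. The two coefficients solve
$$\begin{aligned}4\lambda\alpha+\tfrac12\mathbb E[\alpha+\min(|Z|,\alpha)]&=\mu_++\mu_-,\\ 4\lambda\gamma+\tfrac12\mathbb E[\gamma+\alpha\operatorname{sgn}Z+\operatorname{soft}_\alpha Z]&=\mu_+-\mu_-.\end{aligned}\tag{3.3}$$
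The limiting fractions of positive and negative neurons are $\pi_\pm=\frac12\{\Pr(\pm Z>0)+\Pr(\pm Z<-\alpha)\}$, and
$$K^{\rm tan}(x,x')=\frac{\pi_+x_+x'_++\pi_-x_-x'_-}{\lambda},\qquad K^{\rm sh}(x,x')=\frac{\alpha\rho(\gamma)}{4\lambda}\,xx'. \tag{3.4}$$
In this example $\lambda K^{\rm tan}$ is the NTK at the trained weights. Appendix G gives the calculation and the following consequences.

- For the linear signals $k\ge1/2$, we have $\alpha=0$. The network has exactly the asymptotic optimism of its NTK.
- For the bended signals $k<1/2$, we have $\alpha>0$. The optimism strictly exceeds the value computed from the trained NTK.
- For $\mu=|x|$, the limiting scaled optimism is at least $1-o(1)$ as $\tau\to0$, whatever the value of $\lambda$. The tangent kernel gives at most $(1+3/\sigma^2)/(2\lambda)$. The ratio of the two is therefore unbounded.

Below the critical width, the shock term disappears.

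**Theorem 11.** *In Example 10, let $\mu_++\mu_->0$. If $m\to\infty$ and $m\le n^{1/2-\varepsilon}$ for some $\varepsilon>0$, then*
$$\mathbb E[\mathrm{Opt}\mid\text{seed}]=\frac2n\,\mathcal O(K^{\rm tan},r)+o_p\Big(\frac1n\Big),\qquad \mathcal O(K^{\rm tan},r)<\mathcal O(K,r).$$

*Proof.* See Appendix G. ∎

Networks of widths $n^{0.49}$ and $n^{0.51}$ thus converge to the same function but have different limiting scaled optimism.

## 4 Contribution and Discussion

### 4.1 Contributions

Theorem 5 gives the exact first-order optimism of an overparameterized ReLU network that learns features. The form of the kernel ridge formula survives, but its kernel depends on the signal. Part of that kernel compares two distant positions of a neuron, so derivatives of the population objective at its minimizer do not capture it. This part is present for generic signals (Corollary 7), vanishes in the lazy limit (Corollary 8), and requires a critical width (Theorem 11). Theorem 9 identifies the same mechanism at every depth.

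### 4.2 Future works

Our results concern global minimizers at fixed $\lambda$ and $d$. They do not describe the unpenalized Adam iterates in the experiments of Luo and Zhu, since a local optimizer need not make the jumps. Theorem 5 keeps the top layer fixed, while Theorem 9 keeps the width fixed and averages over seeds. Sharpness of the width condition is proved only for $d=1$. The window $m\asymp\sqrt n$ remains open.

## A Proof of Proposition 2

The Hopf–Lax function $V(\vartheta,a)=\min_w\{-F(w)+|w-a|^2/(2\vartheta)\}$ is a viscosity solution of $\partial_\vartheta V+\frac12|\nabla V|^2=0$. Also $u_{\vartheta F}=a-\vartheta\nabla V$ almost everywhere.

Theorem 1.1 of Bianchini et al. (2011) concerns viscosity solutions for a $C^2$ Hamiltonian whose Hessian lies between two positive multiples of $I$. It states that the derivative of $\nabla V(\vartheta,\cdot)$ has no Cantor part, except for countably many $\vartheta$. This gives the first requirement.

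For the second, consider the convex function $(b,\kappa)\mapsto\max_w\{b^Tw-\kappa|w|^2/2+F(w)\}$ on $\mathbb R^p\times(0,\infty)$. Its subdifferential at $(a/\vartheta,1/\vartheta)$ contains $(w,-|w|^2/2)$ for each $w\in M_{\vartheta F}(a)$. Three points of a paraboloid are never collinear, so three maximizers force the subdifferential to have dimension at least two.

For a convex function of $p+1$ variables, the set where this happens is countably $\mathcal H^{p-1}$-rectifiable (Alberti et al., 1992), and hence $\sigma$-finite. Only countably many of its disjoint slices $\{\kappa=1/\vartheta\}$ can have positive measure.

If $F$ is homogeneous, then $M_{\vartheta F}(\vartheta a)=\vartheta M_F(a)$. Regularity for one $\vartheta$ then implies regularity for all. ∎

## B Proof of Proposition 3

### B.1 A displacement bound

Let $e_F(a,w)\ge0$ be the amount by which $F(w)-\frac12|w-a|^2$ falls short of its maximum. For $s>0$, put
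$$\omega_F(a,s)=\sup\{|w-u|:\ u\in M_F(a),\ e_F(a,w)\le s|w-u|\}.$$
This is nondecreasing in $s$ and at least the diameter of $M_F(a)$. For a symmetric matrix $A\succeq I$, put $\nu_F^A=\operatorname{tr}(A^2Du_F)$, and write $\nu_F=\nu_F^I$.

Part (d) below is close to estimates of Carlier et al. (2024), and to the stability of perturbed nonconvex minimizers (Suggala and Netrapalli, 2020).

**Lemma 12.** *Let $u\in M_F(a)$, and let $B_s$ be the centered ball of radius $s$.*

*(a) For every $w$, $|w-u|\le\omega_F(a,s)+e_F(a,w)/s$.*

*(b) Let $\|G-F\|\le s$ and $u'\in M_G(a)$. Then $e_F(a,u')\le s|u'-u|$, so $|u'-u|\le\omega_F(a,s)$. Also $\omega_G(a,s)\le2\omega_F(a,3s)$.*

*(c) If $e_F(a,w)\le s|w-u|$, then $|A(w-u)|\le C_p\,s\,\nu^A_F(a+AB_{3s})/|AB_{3s}|$.*

*(d) For each unit cube $Q$, $\int_Q\omega_F(a,s)\,da\le C_p(1+\|F\|)s$.*

*Proof.* Part (a) follows from the definition.

For (b), we have $e_F(a,w)\le e_G(a,w)+s|w-u|$ for all $w$, which gives the first claim. Now suppose $e_G(a,w)\le s|w-u'|$. Then $e_F(a,w)\le2s|w-u|+s|u'-u|$. So either $|w-u|\le|u'-u|$ or $e_F(a,w)\le3s|w-u|$. In both cases $|w-u|\le\omega_F(a,3s)$, and the triangle inequality gives the second claim.

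For (c), the function $\chi(b)=\Phi_F(a+Ab)-\Phi_F(a)-u^TAb$ is convex and nonnegative, with $\chi(0)=0$. It satisfies $\chi(b)\ge b^TA(w-u)-e_F(a,w)$. Take $b_0$ of length $2s$ in the direction of $A(w-u)$, so that $\chi(b_0)\ge s|A(w-u)|$. Jensen's inequality, convexity and integration by parts give
$$|B_s|\,\chi(b_0)\le\int_{B_{3s}}\chi\le\int_{B_{3s}}b^T\nabla\chi=\frac12\int(9s^2-|b|^2)_+\,d\Delta\chi\le\frac{9s^2}2\,\frac{\nu_F^A(a+AB_{3s})}{\det A}.$$

For (d), test $\nu_F=\operatorname{div}u_F$ against a cutoff function. For any vector $c$, this gives
$$\nu_F(b+B_s)\le C_p\,s^{p-1}\sup_{b+B_{2s}}|u_F-c|. \tag{B.1}$$
Since $|u-a|\le2\|F\|$, integrating (c) proves (d) for $s\le1$. For $s>1$, use $e_F(a,w)\ge\frac12|w-u|^2-3\|F\||w-u|$, which gives $\omega_F\le2s+6\|F\|$. ∎

### B.2 Structure of the derivative

Write $u=u_F$. We use the structure theory of BV functions (Ambrosio et al., 2000, Chapter 3).

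At a jump point of $u$, both traces lie in $M_F(a)$. Conversely, the gradient of a convex function has no approximate limit at a point with two subgradients, and $\mathcal H^{p-1}$-almost every such point is a jump point. By regularity, $J_F$ is therefore the jump set up to an $\mathcal H^{p-1}$-null set. Since $Du$ is symmetric and positive semidefinite, the jump normal is $\mathbf n=(u^+-u^-)/|u^+-u^-|$.

There is no Cantor part, and $|D(g\circ u)|\le\|g\|\,|Du|$. Hence
$$\nu_F=\operatorname{tr}\nabla u\,da+|u^+-u^-|\,\mathcal H^{p-1}|_{J_F},\qquad D(g\circ u)=\nabla(g\circ u)\,da+[g]\,\mathbf n\,\mathcal H^{p-1}|_{J_F}. \tag{B.2}$$
Approximate gradients agree almost everywhere on a set where two functions agree. So for almost every $a$, we have $\nabla(g\circ u)=\nabla u\,\nabla g_i(u)$ for every active piece $g_i$. The gradients of active pieces thus differ by vectors in $\ker\nabla u$, and (2.2) is well defined.

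### B.3 Passing to the limit

Put $u_n=u_{F_n}$ and $u_n'=u_{F_n+t_ng}$, and define
$$d_n=(u_n'-u_n)/t_n,\qquad c_n=\{\psi(u_n')-\psi(u_n)\}/t_n .$$
The field $d_n$ is the gradient of $(\Phi_{F_n+t_ng}-\Phi_{F_n})/t_n$. This function lies between $g(u_n)$ and $g(u_n')$. Both bounds are locally bounded and tend to $g(u)$ almost everywhere. Hence $d_n\to D(g\circ u)$ as distributions.

Since $\Phi_{F_n}\to\Phi_F$ locally uniformly, the positive measures $\nu^A_{F_n}$ converge vaguely to $\nu_F^A$. Integrating Lemma 12(b,c) over a compact set $E$ gives
$$\limsup_n\int_E|Ad_n|\,da\le C_p\|g\|\,\nu_F^A(E). \tag{B.3}$$
This bound does not use regularity. It shows that $d_n\,da\to D(g\circ u)$ vaguely. It also shows that every subsequence of $c_n\,da$ has a further subsequence with a vague limit $\pi$, where $|\pi|\le C\nu_F$.

We claim that for $\nu_F$-almost every $b$ there is a vector $\zeta$ such that
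$$\lim_{s\to0}\limsup_n\frac1{\nu_F(b+B_s)}\int_{b+B_s}|c_n-\zeta^Td_n|\,da=0. \tag{B.4}$$
Balls are closed here. For small $s$ and large $n$, the values of $u_n$ and $u_n'$ on $b+B_s$ lie in any prescribed neighborhood of $M_F(b)$. By (B.2), there are two cases.

*Smooth points.* Here $M_F(b)=\{w^*\}$, the measure $Du$ has density $\nabla u(b)\ne0$ at $b$, and the active gradients of $\psi$ at $w^*$ differ by vectors in $\ker\nabla u(b)$. Let $\zeta$ be one of these gradients, and let $N$ be the orthogonal projection onto that kernel.

Fix $\varepsilon>0$. Integrating $\psi$ along segments close to $w^*$ gives
$$|c_n-\zeta^Td_n|\le\varepsilon|d_n|+C|Nd_n|\le2\varepsilon|Ad_n|,\qquad A=I+(C/\varepsilon)N .$$
Because $N\nabla u(b)=0$, we have $\nu^A_F(b+B_s)/\nu_F(b+B_s)\to1$. Now (B.3) gives (B.4).

*Shock points.* Here $M_F(b)=\{u^+,u^-\}$. By rectifiability of the jump set, we may assume $\liminf_{s\to0}s^{1-p}\nu_F(b+B_s)>0$. Take $\zeta=[\psi]\,\mathbf n/|u^+-u^-|$, and let $V^\pm$ be the closed $\varepsilon$-balls around $u^\pm$.

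Where $u_n$ and $u_n'$ lie in different balls, $|c_n-\zeta^Td_n|\le C\varepsilon|d_n|$, and (B.3) applies.

Where both lie in $V^+$, they remain maximizers after $\operatorname{dist}(\cdot,V^+)$ is subtracted from $F_n$. Put $F^+=F-\operatorname{dist}(\cdot,V^+)$. By (B.3), this part of the integral has limit superior at most $C\nu_{F^+}(b+B_s)$. Since $M_{F^+}(b)=\{u^+\}$, the map $u_{F^+}$ is continuous at $b$. So (B.1) gives $\nu_{F^+}(b+B_s)=o(s^{p-1})$. The ball $V^-$ is treated in the same way, and (B.4) follows.

Use (B.4) along radii whose spheres are $\nu_F$-null. Besicovitch's differentiation theorem gives
$$\frac{d\pi}{d\nu_F}=\zeta^T\,\frac{dD(g\circ u)}{d\nu_F}\qquad\nu_F\text{-almost everywhere}.$$
By (B.2), $\int\rho\,d\pi=\Gamma_F(g,\psi)$. This proves the result for compactly supported $\rho$.

Lemma 12(b,d), summed over unit cubes, controls Gaussian tails uniformly in $n$. It also shows that the difference quotients are Lipschitz in $(g,\psi)$ on bounded sets, uniformly in $n$. This gives both extensions. ∎

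## C Proof of Proposition 4

Put
$$\Psi_j(q)=\max_w\{v_j(Sq)(w)-\tfrac\lambda2|w-a_j|^2\}.$$
This is a maximum of affine functions of $q\in L^2$, and locally the maximum is over a compact set. By Danskin's theorem, its subdifferential is the closed convex hull of the functions $x\mapsto v_j\phi_x(w)$, over the maximizers $w$. On bounded sets, $\Psi_j$ is $C(1+|a_j|)$-Lipschitz.

For fixed $q$, the maximizer is almost surely unique. So the strongly convex function $\frac12\|q-\mu\|_2^2+\mathbb E\Psi_1(q)$ has Gateaux gradient $q-\mu+f_{Sq}$. Its unique minimizer is $q^*$.

The map $q\mapsto q+f_{Sq}$ is continuous by Lemma 12(b,d). Its inverse is 1-Lipschitz, because $q\mapsto f_{Sq}$ is monotone. ∎

## D Proof of Theorem 5

### D.1 Notation and empirical processes

Put $t=n^{-1/2}$ and $S_nq=P_n[q\phi_x]$. Let $\mathbb B$ be the closure, in the Lipschitz norm, of the span of the $\phi_x$.

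The gradient of $(S_n-S)q$ is $(P_n-P)[qx\mathbf 1\{w^Tx>0\}]$ for almost every $w$. Half-spaces and their pairwise intersections are VC classes. The Glivenko–Cantelli theorem, Donsker theorem and maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorems 2.4.3, 2.5.2 and 2.14.1) give the following facts.

**(E1)** For $q\in L^2(P)$, we have $\|S_nq-Sq\|\to0$ almost surely, so $Sq\in\mathbb B$. For $k\ge2$,
$$\mathbb E\|\sqrt n(S_n-S)q\|^k\le C_kP(|q||x|)^k .$$

**(E2)** Put $\eta_n=\sup_{w,w'}\|(P_n-P)[xx^T\mathbf 1\{w^Tx>0,w'^Tx>0\}]\|_{\rm op}$. Each moment of $\sqrt n\,\eta_n$ is bounded in $n$.

**(E3)** Put $\xi_n=\sqrt n(S_n-S)r$. For each $\varepsilon>0$, there is a finite subset of $\mathbb B$ such that, for large $n$, $\xi_n$ is within $\varepsilon$ of it with probability at least $1-\varepsilon$.

Every $h\in\mathbb B$ is homogeneous. By Propositions 2 and 3, if $h_n\to h$ in $\mathbb B$ and $g,\psi\in\mathbb B$, then
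$$\frac1t\,\mathbb E\,v_1\{\psi(u_1(h_n+tg))-\psi(u_1(h_n))\}\to\bar\Gamma_h(g,\psi):=\frac1{2\lambda}\sum_{v=\pm1}\Gamma_{vh/\lambda}(g,\psi). \tag{D.1}$$
Write $\Gamma=\bar\Gamma_{h^*}$ and $(\mathcal Kg)(x)=\Gamma(g,\phi_x)$. The form $\Gamma$ is bounded, symmetric and positive semidefinite, and $K(x,x')=\Gamma(\phi_x,\phi_{x'})$. By (E1) and the law of large numbers,
$$\Gamma(Sq,g)=P[q\,\mathcal Kg]. \tag{D.2}$$
In particular $\mathcal KS=K$ on $L^2$.

Finally, put $\omega_j(h,s)=\omega_{v_jh/\lambda}(a_j,s/\lambda)$ and $\bar\omega(h,s)=m^{-1}\sum_j\omega_j(h,s)$.

### D.2 A deterministic inequality

Let $h$ be any field. Put $U=(u_j(h))_j$ and $r_U=y-f_U(x)$. We claim that
$$\frac1m\sum_j|\hat w_j-u_j(h)|\le2\bar\omega(h,s)\quad\text{whenever }s>0\text{ and }s\ge2\|S_nr_U-h\|. \tag{D.3}$$
Call the left side $D$, and put $e_j=e_{v_jh/\lambda}(a_j,\hat w_j)$. Expanding the square in (1.1) gives
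$$0\ge\tfrac12\{L_n(\hat W)-L_n(U)\}\ge\tfrac12P_n(\hat f-f_U)^2+\frac\lambda m\sum_je_j-\|S_nr_U-h\|\,D .$$
By Lemma 12(a),
$$D\le\bar\omega(h,s)+\frac\lambda{ms}\sum_je_j\le\bar\omega(h,s)+\frac D2 .$$
This proves (D.3). To locate the global minimizer, it is therefore enough to find a field that nearly reproduces itself.

### D.3 A reference network

We use a convex dual, in the spirit of Aubin and Ekeland (1976), and then leave neurons out. This step needs only $m\to\infty$.

For a set $I$ of at most two neurons, let $q^I$ minimize
$$\tfrac12\|q-\mu\|_2^2+\frac1m\sum_{j\notin I}\Psi_j(q)\quad\text{over }\|q-q^*\|_2\le1 .$$
Put $h^I=Sq^I$, $q_m=q^\emptyset$ and $h_m=h^\emptyset$. These fields are uniformly bounded, and $h^I$ is independent of the neurons in $I$. Strong convexity and the Lipschitz bound on $\Psi_j$ give
$$\|h_m-h^I\|\le\frac Cm\sum_{j\in I}(1+|a_j|). \tag{D.4}$$

For deterministic $g$ with $\|g\|\le1$, Lemma 12(b) yields
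$$\omega_j(h_m+g,s)\le2\omega_j\big(h^{\{j\}}+g,\ 3s+C(1+|a_j|)/m\big).$$
Condition on the other neurons, apply Lemma 12(d) on each unit cube, and sum against the Gaussian density. This gives
$$\mathbb E\,\omega_j(h_m+g,s)\le C(s+1/m)\qquad\text{for all }s>0. \tag{D.5}$$

Let $U^*=(u_j(h^*))_j$. The function $f_{U^*}-f^*$ is a subgradient at $q^*$ of the objective with $I=\emptyset$. It is a centered i.i.d. average, so its norm is $O_p(m^{-1/2})$. Hence $\|q_m-q^*\|_2=O_p(m^{-1/2})$, and the constraint is inactive with probability tending to one.

From now on, $u_j=u_j(h_m)$ and $U=(u_j)_j$. When the constraint is inactive, $\mu-q_m$ is an average of subgradients of the $\Psi_j$. So $\|\mu-q_m-f_U\|_2\le C\bar\omega(h_m,1/m)$. By (D.5),
$$\|Sr_U-h_m\|=O_p(1/m),\qquad\|f_U-f^*\|_2=o_p(1). \tag{D.6}$$
We take $f_m=f_U$.

Put $\xi_n^U=\sqrt n(S_n-S)r_U$. Since $|f_U-f^*|\le O_p(1)|x|$, Cauchy–Schwarz and (D.6) give $P[(f_U-f^*)^2|x|^2]=o_p(1)$. Applying (E1) conditionally on the seed, we obtain
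$$\|\xi_n^U-\xi_n\|=o_p(1). \tag{D.7}$$

### D.4 A law of large numbers for the response

For $g,\psi\in\mathbb B$, define
$$Y(g,\psi)=\frac1m\sum_jY_j,\qquad Y_j=\frac{v_j}t\{\psi(u_j(h_m+tg))-\psi(u_j(h_m))\}.$$
We claim that, for fixed $g$ and $\psi$,
$$Y(g,\psi)\to\Gamma(g,\psi)\quad\text{in mean square, provided }mt\to\infty. \tag{D.8}$$

Let $\tilde h=h^{\{1,2\}}$, and define $\tilde Y_1,\tilde Y_2$ with $\tilde h$ in place of $h_m$. Put $\delta=C(2+|a_1|+|a_2|)/m$. For $j=1,2$, Lemma 12(b) and (D.4) give
$$|\tilde Y_j|\le\frac Ct\,\omega_j(\tilde h,Ct),\qquad|Y_j-\tilde Y_j|\le\frac Ct\{\omega_j(\tilde h,\delta)+\omega_j(\tilde h+tg,\delta)\}.$$

Condition on $\tilde h,v_1,v_2$. Restrict $(a_1,a_2)$ to a product of unit cubes, and replace $\delta$ by its maximum there. The bounds for $j=1$ and $j=2$ then depend on $a_1$ and $a_2$ separately, so integrals of their products factor. Lemma 12(d), summed against the Gaussian weights, gives
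$$\mathbb E|\tilde Y_1|\le C,\qquad\mathbb E|Y_1-\tilde Y_1|+\mathbb E|Y_1Y_2-\tilde Y_1\tilde Y_2|\le\frac C{mt}.$$

Given $\tilde h$, the variables $\tilde Y_1,\tilde Y_2$ are i.i.d. Their conditional mean is bounded, and by (D.1) it tends to $\Gamma(g,\psi)$ in probability. Thus $\mathbb EY_1\to\Gamma(g,\psi)$ and $\mathbb EY_1Y_2\to\Gamma(g,\psi)^2$.

Bounded fields move a neuron a bounded distance, so $|Y_1|\le C/t$. Therefore $\mathbb EY_1^2/m\le C/(mt)\to0$. Exchangeability now proves (D.8).

### D.5 Linearization

Put $g_n=\xi_n-S(I+K)^{-1}\mathcal K\xi_n$. It depends only on the sample, and by (D.2) it solves
$$g_n=\xi_n-S\mathcal Kg_n. \tag{D.9}$$
We claim that the following three quantities are $o_p(1)$:
$$Y(g_n,\xi_n)-\Gamma(g_n,\xi_n),\qquad P_n\big[|x|\,|Y(g_n,\phi_x)-\mathcal Kg_n(x)|\big],\qquad\|(S_n-S)\mathcal Kg_n\|. \tag{D.10}$$

First replace $(g_n,\xi_n)$ by a fixed pair $(g,\psi)$. The first claim is then (D.8). The second follows from (D.8) and dominated convergence, because the seed is independent of the sample and $\mathbb E|Y(g,\phi_x)|\le C|x|$. The third is (E1).

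By (E3), the pair $(g_n,\xi_n)$ is within $C\varepsilon$ of one of finitely many fixed pairs $(g,\psi)$, with probability at least $1-\varepsilon$. On that event, (D.5) applied conditionally on the sample gives
$$\mathbb E\Big[\frac1{mt}\sum_j|u_j(h_m+tg_n)-u_j(h_m+tg)|\ \Big|\ \text{sample}\Big]\le C\Big(\varepsilon+\frac1{mt}\Big).$$
It likewise bounds the conditional mean of $|Y(g_n,\xi_n-\psi)|$ by $C\varepsilon(\|g_n\|+1)$. The remaining terms are bounded linear or bilinear in $(g_n,\xi_n)$, and $\|\xi_n\|=O_p(1)$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (D.10). The same argument gives $Y(g_n,\phi_{x_*})-\mathcal Kg_n(x_*)=o_p(1)$ for fixed $x_*$.

Now put $h'=h_m+tg_n$ and $U'=(u_j(h'))_j$. Then $f_{U'}(x)-f_U(x)=tY(g_n,\phi_x)$, so
$$\frac{S_nr_{U'}-h'}t=\frac{Sr_U-h_m}t+\xi_n^U-S_n[Y(g_n,\phi_x)]-g_n .$$
By (D.6), (D.7), (D.9) and (D.10), the right side is $o_p(1)$ in norm. Apply (D.3) with the field $h'$ and $s=\varepsilon t$. Then apply (D.5) conditionally on the sample, and let $\varepsilon\to0$. This gives
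$$\frac1m\sum_j|\hat w_j-u_j(h')|=o_p(t). \tag{D.11}$$

Define the bounded symmetric form
$$Q(g,\psi)=\Gamma(g,\psi)-\langle\mathcal Kg,(I+K)^{-1}\mathcal K\psi\rangle .$$
Then $\Gamma(g_n,\psi)=Q(\xi_n,\psi)$ and $Q(\phi_x,\phi_{x'})=H(x,x')$. As in (D.2), $Q(Sr,\psi)=P[r\,Q(\phi_x,\psi)]$. By (D.11),
$$\hat f(x_*)-f_U(x_*)=t\,Q(\xi_n,\phi_{x_*})+o_p(t),$$
which is (3.2).

### D.6 The optimism

Since $f_U$ does not depend on the sample, $n\,\mathbb E[\mathrm{Opt}\mid\text{seed}]=\mathbb E[Z_n\mid\text{seed}]$, where
$$Z_n=n(P-P_n)\{(y-\hat f)^2-(y-f_U)^2\}=\frac2{mt}\sum_jv_j\{\xi_n^U(\hat w_j)-\xi_n^U(u_j)\}+n(P-P_n)(\hat f-f_U)^2 .$$
Put $D=m^{-1}\sum_j|\hat w_j-u_j|$. The first term is at most $2\|\xi_n^U\|D/t$ in absolute value. Writing each $\phi_x(\hat w_j)-\phi_x(u_j)$ as an integral along a segment shows that the second is at most $nD^2\eta_n$.

To bound $D$, define $\Lambda=t^{-1}\sum_{i\ge0}4^{-i}\bar\omega(h_m,2^it)$. By (D.5), $\mathbb E\Lambda\le C$. Also $\bar\omega(h_m,st)\le4s^2t\Lambda$ for $s\ge1$. Consider the event, determined by the seed,
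$$G_M=\Big\{\Lambda\le M,\quad\|Sr_U-h_m\|\le t,\quad\frac1m\sum_j|u_j|\le M\Big\}.$$
We have $\liminf_n\Pr(G_M)\to1$ as $M\to\infty$. On $G_M$, (D.3) gives $D/t\le CM(1+\|\xi_n^U\|)^2$. By (E1) and (E2), $\mathbb E[Z_n^2\mathbf 1_{G_M}]$ is bounded in $n$. It also follows that $D=O_p(t)$.

By (D.7), (D.10) and (D.11), $Z_n=2Q(\xi_n,\xi_n)+o_p(1)$. Uniform integrability gives
$$\mathbb E\big[|Z_n-2Q(\xi_n,\xi_n)|\,\mathbf 1_{G_M}\big]\to0 .$$
Finally, $\xi_n=n^{-1/2}\sum_i(r_i\phi_{x_i}-Sr)$ is independent of the seed. The cross terms in $Q(\xi_n,\xi_n)$ have mean zero, so
$$\mathbb E\,Q(\xi_n,\xi_n)=\mathbb E[r^2H(x,x)]-\mathbb E[rr'H(x,x')].$$
Letting $M\to\infty$ proves (3.1). ∎

## E Proof of Corollaries 7 and 8

*Comparison.* Let $\pi=q^*(x)\delta_x-q^*(x')\delta_{x'}$, and regard kernels as bilinear forms on signed measures. Since the noise is independent,
$$\mathcal O(K,r)=\sigma^2\operatorname{tr}\{K(I+K)^{-1}\}+\tfrac12\,\mathbb E\,H(\pi,\pi), \tag{E.1}$$
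$$H(\pi,\pi)=\min_{q\in L^2}\{K(\pi-qP,\pi-qP)+\|q\|_2^2\}.$$
Both terms of (E.1) are nondecreasing in the kernel. If $P[K^{\rm sh}(x,x)]>0$, then $(I+K^{\rm tan})^{-1}-(I+K)^{-1}$ is positive semidefinite and nonzero. The inequality is then strict.

*Genericity.* By Proposition 4, it suffices to show that $P[K^{\rm sh}(x,x)]>0$ for an open dense set of $q^*$.

Put $\chi_q(w)=P[q\,|w^Tx|]$. By Mazur's theorem, the continuous convex function $q\mapsto\max_{v=\pm1,|e|=1}v\chi_q(e)$ is Gateaux differentiable on a dense subset of $L^2$. At such a point $q_0$, the maximizing function $x\mapsto v|e^Tx|$ is unique. By the assumption on $x$, the sign $v$ is unique, $e$ is unique up to sign, and the maximum is positive.

Write $Sq_0(w)=\frac12\chi_{q_0}(w)+b^Tw$. Put $F=vSq_0/\lambda$ and $a_0=-vb/\lambda$. Then $M_F(a_0)=\{\pm w_0\}$, where $w_0$ is a positive multiple of $e$.

Choose small disjoint open balls $V^\pm$ around $\pm w_0$, such that no weight in $V^+$ defines the same element of $L^2$ as a weight in $V^-$. For small $\varepsilon$, we have $M_F\subset V^+\cup V^-$ on the segment $[a_0-\varepsilon e,a_0+\varepsilon e]$. Monotonicity of the subdifferential gives $M_F(a_0\pm\varepsilon e)\subset V^\pm$.

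These inclusions persist when $q_0$ is perturbed slightly and the segment is translated slightly. By connectedness, each translated segment contains a point with a maximizer in both balls. Such points project onto a set with nonempty interior in $e^\perp$, so they have positive $\mathcal H^{d-1}$ measure. By regularity, almost all of them lie in the shock set. Hence $P[K^{\rm sh}(x,x)]>0$ whenever $q^*$ is near $q_0$. This proves Corollary 7.

*Lazy limit.* Put $K_h(x,x')=\bar\Gamma_h(\phi_x,\phi_{x'})$. The limit (D.1) holds for arbitrary sequences $h_n\to h$ and $t\to0$. Taking $t$ small enough at each $h_n$ shows that $K_h(x,x')$ is continuous in $h$.

Since $f_0=0$, integrating (D.1) along $\vartheta h^*$ and using (D.2) gives
$$f^*=\bar Kq^*,\qquad\bar K=\int_0^1K_{\vartheta h^*}\,d\vartheta .$$
Thus $q^*=(I+\bar K)^{-1}\mu$, and $\|h^*\|$ is bounded uniformly in $\tau$.

By homogeneity, $K_h$ at scale $\tau$ equals $K_{h/\tau}$ at scale $1$. So $K$ and $\bar K$ both tend pointwise to $K_0=\Theta/\lambda$, and both are bounded by $C|x||x'|$. Dominated convergence gives $f^*\to f_\Theta$, and then the convergence of (2.1). ∎

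## F Proof of Theorem 9

We first localize. Comparing $\hat\theta$ with $a$ gives $\lambda|\hat\theta-a|^2\le CP_nb$. The event $\{P_nb\le Pb+1\}$ fails with probability $O(n^{-k})$ for every $k$.

Let $\Pi$ clip each coordinate to $[-R,R]$, where $R$ is a large integer. On that event, the losses $\ell_z$ and $\ell_z\circ\Pi$ give the same minimizers, which lie inside the open cube. The same holds for the population problem. Both optimisms are bounded by a polynomial in $P_nb$, so their expectations differ by $o(1/n)$.

We may therefore assume that $\ell_z$ is piecewise smooth and globally $Cb(z)$-Lipschitz. For each integer $R$, Proposition 2 excludes only countably many $\lambda$.

Next we use the replace-one identity of Bousquet and Elisseeff (2002). Let $\hat\theta'$ be the fit after $z_1$ is replaced by an independent copy $z'$, and put $g=\ell_{z_1}-\ell_{z'}$. The minimizers are almost surely unique, so exchangeability gives
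$$\mathbb E\,\mathrm{Opt}=-\mathbb E\,g(\hat\theta)=\mathbb E\,g(\hat\theta').$$
With $F_n=-P_n\ell_z/(2\lambda)$ and $t_n=1/(2\lambda n)$, this becomes
$$n\,\mathbb E\,\mathrm{Opt}=\frac1{4\lambda}\,\mathbb E\Big[\frac1{t_n}\int\{g(u_{F_n+t_ng})-g(u_{F_n})\}\,\rho\,da\Big].$$

Almost surely, $F_n\to F$ locally uniformly with bounded Lipschitz constants. By Proposition 3, the bracket tends to $\Gamma_F(g,g)$. By Lemma 12, its absolute value is at most $C(1+\|F_n\|)\|g\|^2$, which is uniformly integrable. The limit is therefore $\mathbb E\,\Gamma_F(g,g)/(4\lambda)$. Since $z_1$ and $z'$ are independent copies, this is the stated formula. ∎

## G Calculation for Example 10 and Proof of Theorem 11

### G.1 Calculation

In one dimension, $\phi_x(w)=w_+x_++w_-x_-$. Put $\tilde x=(x_+,x_-)^T$. Every network has the form $\beta^T\tilde x$. Every field has the form $h_+w_++h_-w_-$, and we identify it with the vector $(h_+,h_-)$. At the population fit, $h^*_\pm=(\mu_\pm-\beta_\pm)/2=\lambda(\alpha\pm\gamma)$.

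For $\alpha\ge0$, direct maximization gives
$$u_{+1}(a)=a+\gamma+\alpha\operatorname{sgn}(a+\gamma),\qquad u_{-1}(a)=\operatorname{soft}_\alpha(a-\gamma).$$
For $\alpha<0$, the two signs exchange roles. Hence $\beta_++\beta_-=\mathbb E[v|u_v|]$ has the sign of $\alpha$. Since $4\lambda\alpha+\beta_++\beta_-=\mu_++\mu_-$, the sign of $\alpha$ is that of $\mu_++\mu_-$. Together with $\beta_+-\beta_-=\mathbb E[vu_v]$, this gives (3.3).

The only shock is that of $u_{+1}$ at $a=-\gamma$, where the neuron jumps from $-\alpha$ to $\alpha$. There $[\phi_x]=\alpha x$, which gives (3.4). If $\alpha=0$, then $K=\Theta/\lambda$ and $f^*=\mu/(1+4\lambda)=f_\Theta$. If $\alpha>0$, strictness follows from (E.1).

For $\mu=|x|$, we get $\gamma=0$ and $2/(4\lambda+1)\le\alpha\le1/(2\lambda)$. Also $q^*=2\lambda\alpha|x|$. As $\tau\to0$, the nonzero eigenvalue of $K^{\rm sh}$ diverges, so (E.1) gives $\liminf\mathcal O(K,r)\ge\sigma^2$. On the other hand,
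$$\mathcal O(K^{\rm tan},r)\le\mathbb E[r^2K^{\rm tan}(x,x)]\le\frac{\sigma^2+3}{2\lambda}.$$

### G.2 Proof of Theorem 11

Put $\kappa=n^{-(1-\varepsilon)/2}$, so that $m\kappa\to0$. Let $\Omega_n$ be the event that $P_n[\tilde x\tilde x^T]$ and $P_n[y\tilde x]$ are within $\kappa$ of their means. Its complement has probability $O(n^{-k})$ for every $k$. Below, $O_p$ and $o_p$ refer to the seed and are uniform over samples in $\Omega_n$.

Let $L$ be (1.1) with $P$ in place of $P_n$, and let $W^\circ$ minimize it. The inequality (D.3) also holds for $W^\circ$, with $S$ in place of $S_n$. By (D.5) and (D.6),
$$\sum_j|\hat w_j-u_j|+\sum_j|w_j^\circ-u_j|=O_p(1).$$
So $|\hat\beta-\beta^\circ|=O_p(1/m)$. The residual fields $\hat h=S_nr_{\hat W}$ and $h^\circ=Sr_{W^\circ}$ both tend to $h^*$. Up to a constant, $L-L_n$ is a quadratic in $\beta$ with coefficients $O(\kappa)$. Hence
$$m\{L(\hat W)-L(W^\circ)\}=O_p(\kappa). \tag{G.1}$$

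*Positions of the neurons.* Write $\hat h/\lambda=\hat\alpha|w|+\hat\gamma w$, and put $V_j(w)=\frac12(w-a_j)^2-v_j\hat h(w)/\lambda$. Changing one weight in (1.1) shows that
$$V_j(w)\ge V_j(\hat w_j)-C|w-\hat w_j|^2/m\qquad\text{for all }w .$$
For $v_j=-1$, the function $V_j$ is convex, so $\hat w_j=\operatorname{soft}_{\hat\alpha}(a_j-\hat\gamma)$.

For $v_j=1$, put $z=a_j+\hat\gamma$. The one-sided first-order conditions give $\hat w_j\ne0$ and $\hat w_j=z+\hat\alpha\operatorname{sgn}\hat w_j$. If $\hat w_j$ and $z$ have opposite signs, moving to $z-\hat\alpha\operatorname{sgn}\hat w_j$ lowers $V_j$ by $2\hat\alpha|z|$. This forces $|z|\le C/m$. In particular, $|\hat w_j|\ge\alpha/2$ for all such $j$, with probability tending to one. The same statements hold for $W^\circ$.

*No neuron jumps.* We use an isolation argument in the style of Mulmuley et al. (1987). Put
$$\Delta_j=\min_{w_j\ge\alpha/2}mL(W)-\min_{w_j\le-\alpha/2}mL(W),$$
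where the minima are over all weights. With the rest of the seed fixed, $\Delta_j$ decreases in $a_j$ at rate at least $2\lambda\alpha$. Hence, for each $M$,
$$\Pr(\min_j|\Delta_j|\le M\kappa)\le CMm\kappa\to0 .$$
If $v_j=1$ and the signs of $\hat w_j$ and $w_j^\circ$ differ, then $|\Delta_j|$ is at most the left side of (G.1). So, with probability tending to one, no such sign changes for any sample in $\Omega_n$.

*Linearization.* With those signs frozen, $\beta$ is a continuous, piecewise linear function of the field. Its Jacobian is $\lambda^{-1}$ times the diagonal matrix of the fractions of positive and negative neurons. By the Glivenko–Cantelli theorem, this Jacobian is $B+o_p(1)$ along the segment from $h^\circ$ to $\hat h$, where $B=\lambda^{-1}\operatorname{diag}(\pi_+,\pi_-)$.

Put $\zeta_n=(P_n-P)[r_{W^\circ}\tilde x]$. Since $\hat h-h^\circ=\zeta_n-P_n[\tilde x\tilde x^T](\hat\beta-\beta^\circ)$, we obtain
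$$\hat\beta-\beta^\circ=\{(B^{-1}+I/2)^{-1}+o_p(1)\}\,\zeta_n .$$
On $\Omega_n$, it follows that
$$n(P-P_n)(r_{\hat W}^2-r_{W^\circ}^2)=2n\,\zeta_n^T\{(B^{-1}+I/2)^{-1}+o_p(1)\}\,\zeta_n .$$

Comparison with the initialization gives $|\hat\beta|\le O_p(1)(1+P_nx^2+P_ny^2)$ for every sample. So the complement of $\Omega_n$ contributes $o_p(1)$ to the conditional expectation. Finally, $n\,\mathbb E[\zeta_n\zeta_n^T\mid\text{seed}]\to\operatorname{Cov}(r\tilde x)$ in probability. Therefore
$$n\,\mathbb E[\mathrm{Opt}\mid\text{seed}]\to2\operatorname{tr}\{(B^{-1}+I/2)^{-1}\operatorname{Cov}(r\tilde x)\}=2\,\mathcal O(K^{\rm tan},r)$$
in probability. The strict inequality was shown in G.1. ∎
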